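# Minimax Errors-in-Variables Filtering against Impulsive Noises: An Error Floor with a Sharp Exponential Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum total correntropy (MTC) criterion was designed for errors-in-variables (EIV) systems whose input and output are observed in Gaussian noise plus occasional impulses. We determine, up to constant factors, how accurately any method can identify such a system from $n$ independent samples. The weight vector is bounded and has length $L\ge2$. The input is any well-conditioned random vector with bounded fourth moments. The Gaussian noise has level at most $\sigma\le1$ and a known variance ratio. Each channel is hit independently, with a small probability $c$, by an impulse from its own unknown law, which needs no moments but has a non-negative characteristic function.

Once $n$ exceeds a fixed power of $L/(c\sigma)$, the minimax error is of order $c$ until $n$ reaches $(1-c)^{-2L}$. Afterwards it is of order
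$$c\,\min\{1,\ \sigma\sqrt{L/\log n},\ \sigma L/\log n\}.$$
These rates hold outside an arbitrarily narrow window in the exponent of the threshold. For arbitrary impulse laws they also hold, with the transition between $(1-c)^{-2L}$ and $(1-2c)^{-2L}$. A polynomial-time algorithm attains the error $O(c)$ for every filter length. In contrast, for long filters the MTC utility can prefer the zero vector to every vector near the true system, whatever the kernel width.

**Keywords:** errors-in-variables, maximum total correntropy, impulsive noise, minimax estimation, characteristic function

## 1. Introduction

When the input of a linear system is measured with noise, least squares is biased. Total least squares (TLS) [2] and its adaptive versions [3] remove the bias if the ratio of the noise variances is known. They rely on second moments, however, and impulses make them unreliable.

Shen and Li [4] addressed this difficulty with an entropy criterion. Wang, He, Wang and Chen [1] then introduced the cheaper MTC criterion. They analyzed its local behavior in Gaussian noise, argued that rare impulses should cause only a small bias, and supported this with simulations on four-tap systems. They left the choice of the kernel width open. Behind these issues lies a more basic question. What accuracy is possible when every channel suffers impulses of unknown law, and how does it depend on the impulse probability, the background noise, the filter length and the sample size?

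Several lines of work come close to this question. Zamar [5] studied the bias of robust orthogonal regression when whole samples are contaminated. Alqallaf et al. [6] showed how contamination of individual entries defeats classical robust estimators in high dimension. Diakonikolas et al. [7] found the optimal regression error when an adversary corrupts a fraction $c$ of each coordinate. In their model nothing useful can be estimated once $c$ is of order $L^{-1/2}$. In the EIV literature, Reiersøl [8] characterized identifiability with one regressor. Estimators that use characteristic functions and allow unknown noise laws have been analyzed in fixed dimension, for non-Gaussian [9] or asymmetric [10] inputs.

The closest results concern a scalar Gaussian variable observed with additive outliers. Following Cai and Jin [11], Kotekal and Gao [12] proved that its variance can be estimated at the minimax rate $c/\log n$ for fixed $c<1/2$. Mean estimation with a general known base distribution is treated in [13]. In our problem the distribution of the signal is unknown, its covariance is singular, and the dimension is a parameter.

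We answer the question for independent regressors, the setting of [1]. The assumptions are stated in Section 2. They include bounded fourth moments of the input, a small impulse probability and, for the exact threshold, impulse laws with non-negative characteristic functions. Our contributions are the following.

i) We find the minimax error for all $n$ above a polynomial in $L/(c\sigma)$, outside an arbitrarily narrow window in the exponent of $(1-c)^{-2L}$. The system is identifiable, yet the error stays of order $c$ until this exponentially large sample size. It then decreases only logarithmically.

ii) We give an algorithm whose error is $O(c)$, with a constant independent of $L$. Its sample size and running time are polynomial in $L/c$, and it allows arbitrary impulse laws.

iii) We show that no kernel width gives MTC such a guarantee. With white Gaussian input and large Gaussian impulses, its bias is at least $1/2$ as soon as $(1-c)^{-L}>1+\sigma^{-2}$.

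Three of our tools are borrowed. Differences of the log characteristic function are used for estimation in [9, 15]. Eliminating unknown functions by repeated differencing is the classical Darmois–Skitovich argument [14]. Jumps that imitate Gaussian noise on a frequency band appear in the lower bounds of [11, 16]. To our knowledge, the dimension-free stability bound, the recovery of the covariance diagonal and the construction behind the threshold are new.

Section 2 fixes the model and Section 3 derives the algorithm. Section 4 states and proves the minimax theorem. Section 5 compares it with MTC, and Section 6 concludes.

## 2. Brief review of the EIV model and total correntropy

We observe $n$ independent copies of
$$\tilde y=h^Tx+v,\qquad \tilde x=x+u,\qquad x,h\in\mathbb R^L .$$
As in [1], the ratio $\beta$ of the output and input noise variances, computed without impulses, is known. We divide the output by $\sqrt\beta$ and so take $\beta=1$. Put $d=L+1$ and number the coordinates $0,\dots,L$, with coordinate vectors $e_j$. The augmented data vector is
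$$z=(\tilde y,\tilde x)=s+\sigma_i g+b,\qquad s=(h^Tx,\ x). \tag{1}$$
Fix $K\ge4$. We use the following assumptions.

**A1** $\|h\|\le1$, $Ex=0$, $E[xx^T]\succeq I$, and $E(a^Tx)^4\le K$ for every unit vector $a$.

**A2** The variables $x,g,b_0,\dots,b_L$ are independent, $g\sim N(0,I_d)$, and $\sigma_i\in[0,\sigma]$ is unknown. The impulse $b_j$ is zero with probability $1-c$, and is otherwise drawn from an unknown law $Q_j$.

**A3** The characteristic function of each $Q_j$ is real and non-negative.

**Remark 1.** A3 holds for all Gaussian scale mixtures, including Student, Laplace and symmetric stable laws. The Gaussian mixture noise of [1] is the case $Q_j=N(0,\sigma_B^2-\sigma_A^2)$. Impulse probabilities below $c$ are covered by giving $Q_j$ an atom at zero.

The MTC utility with kernel width $\sigma_{mtc}$ is
$$J_{mtc}(w)=E\exp\left(-\frac{(\tilde y-w^T\tilde x)^2}{2\sigma_{mtc}^2(1+\|w\|^2)}\right). \tag{2}$$
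TLS instead uses the smallest eigenvector of a covariance matrix. Let
$$\theta=\frac{(1,-h)}{\sqrt{1+\|h\|^2}},\qquad \Sigma=E[ss^T]+\sigma_i^2I .$$
If $a=(a_0,a_x)$ is orthogonal to $\theta$, then $a_0=h^Ta_x$, so $E(a^Ts)^2\ge\|a_0h+a_x\|^2\ge\|a\|^2$. Hence
$$\Sigma\theta=\sigma_i^2\theta,\qquad \Sigma\succeq\sigma_i^2I+(I-\theta\theta^T). \tag{3}$$

Let $\varphi$ be the characteristic function of $z$. By independence,
$$\psi(t):=-\log|\varphi(t)|=U(t)+\sum_j\Gamma_j(t_j),\qquad U(t)=V(t)+\tfrac12\sigma_i^2\|t\|^2, \tag{4}$$
where $V(t)=-\log|Ee^{\mathrm it^Ts}|\in[0,\infty]$ and $\Gamma_j(t_j)=-\log|Ee^{\mathrm it_jb_j}|$. Since $\theta^Ts=0$,
$$V(t+a\theta)=V(t)\quad\text{for all } a\in\mathbb R. \tag{5}$$
For $c\le1/4$ we also have
$$\Gamma_j(0)=0,\qquad 0\le\Gamma_j\le-\log\varrho\le3c, \tag{6}$$
where $\varrho=1-c$ under A3 and $\varrho=1-2c$ in general.

Below, $C$ and $O(\cdot)$ denote constants that depend only on $K$, and $C_\eta$ may also depend on a parameter $\eta$. We always assume $c\le c_0$, where $c_0=c_0(K)>0$ is sufficiently small.

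The function $e^{-2U}$ is the characteristic function of a symmetric vector whose fourth moments are bounded by $C$ in every direction. Hence there is $\tau=\tau(K)\in(0,1]$ with the following properties. On the ball $\|t\|\le2\tau$ we have $U\le1$, all derivatives of $U$ of order at most four in unit directions are bounded by $C$, and
$$U(t)=\tfrac12t^T\Sigma t+O(\|t\|^4). \tag{7}$$
Moreover, $e^{-U}$ is $C$-Lipschitz on all of $\mathbb R^d$.

## 3. Characteristic Function TLS Algorithm

The impulses enter Eq. (4) as a sum of functions of single coordinates. Mixed differences of $\psi$ therefore remove them and give the off-diagonal entries of $\Sigma$. The difficulty is the diagonal. By Eqs. (6) and (7), $2\psi(\mu e_j)/\mu^2$ differs from $\Sigma_{jj}$ by $O(\mu^2+c/\mu^2)$. The best choice of $\mu$ gives only $O(\sqrt c)$.

To do better, we recover the non-quadratic part of $U$ along each axis. Define the symmetric matrix
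$$N_j=\int_0^\tau(\tau-r)\,[\nabla^2U(re_j)-\Sigma]\,dr .$$
Eq. (5) gives $\nabla^2U(t)\theta=\sigma_i^2\theta$. Together with Taylor's formula, this yields
$$N_j\theta=0,\qquad (N_j)_{jj}=U(\tau e_j)-\tfrac12\tau^2\Sigma_{jj}. \tag{8}$$
Every entry of $N_j$ except $(N_j)_{jj}$ can be estimated without interference from the impulses. If $\theta_j\ne0$, the relation $N_j\theta=0$ determines the missing entry, and we can compute it without knowing $\theta$. If $\theta_j=0$, an error in $\Sigma_{jj}$ does not move the eigenvector.

Let $\hat\varphi$ be the empirical characteristic function, and put $\hat\psi=-\log\max\{|\hat\varphi|,e^{-2}\}$. For a step $\mu$, define
$$\hat H(t)_{kl}=\frac1{4\mu^2}\sum_{a,a'=\pm1}aa'\,\hat\psi(t+a\mu e_k+a'\mu e_l).$$
A subscript $-j$ deletes coordinate $j$. The constant $C_1=C_1(K)$ is specified in Section 4.1.

> **Algorithm 1** Characteristic Function TLS
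>
> **Initialization**
> Set $\mu=\tau n^{-1/8}/2$, $q=\lceil n^{1/4}\rceil$, $r_p=p\tau/q$, $\omega=dn^{-1/5}$ and $\tau_*=\tau c^{1/4}$.
>
> **Computation**
> 1. Set $\hat\Sigma_{kl}=\hat H(0)_{kl}$ for $k\ne l$.
> 2. For $j=0,\dots,L$:
>    - Form $\hat N_j=\frac\tau q\sum_{p=1}^q(\tau-r_p)[\hat H(r_pe_j)-\hat H(0)]$, and replace its $(j,j)$ entry by zero.
>    - Find the vector $a$ that minimizes $\|(\hat N_ja)_{-j}\|^2+\omega^2\|a\|^2$ subject to $a_j=1$.
>    - Compute $F_j=2[\hat\psi(\tau e_j)+(\hat N_ja)_j]/\tau^2$ and $F_j^0=2\hat\psi(\tau_*e_j)/\tau_*^2$.
>    - Let $\hat\Sigma_{jj}$ be the point of $[F_j^0-C_1\sqrt c,\ F_j^0+C_1\sqrt c]$ nearest to $F_j$.
> 3. Let $\hat\theta$ be a unit eigenvector for the smallest eigenvalue of $\hat\Sigma$. Return the projection of $-\hat\theta_{-0}/\hat\theta_0$ onto the unit ball, or zero if $\hat\theta_0=0$.

The algorithm makes one pass over the data to accumulate $\hat\varphi$ at $O(d^3q)$ frequencies. It then solves $d$ ridge regressions and one eigenvalue problem. It needs $K$ and $c$, but not $\sigma$.

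## 4. Minimax Performance Analysis

Define the minimax error
$$\mathcal R_n=\inf_{\hat h}\ \sup\ E\|\hat h-h\|,$$
where the infimum is over all estimators and the supremum is over all models satisfying A1–A3. Put
$$n_*=(1-c)^{-2L},\qquad \Phi_n=\min\left\{1,\ \sigma\sqrt{\frac L{\log n}},\ \frac{\sigma L}{\log n}\right\}.$$

**Theorem 1.** *For every $K\ge4$ there is $c_0>0$ such that, for every $\eta\in(0,1)$, the following holds with a constant $C_\eta$ depending only on $K$ and $\eta$. Let $L\ge2$, $0<c\le c_0$, $0<\sigma\le1$ and $n\ge(L/(c\sigma))^{C_\eta}$. Then $c\Phi_n/C_\eta\le\mathcal R_n\le C_\eta c$. Moreover:*

*(a) If $n^{1+\eta}\le n_*$, then $\mathcal R_n\ge c/C_\eta$.*

*(b) If $n^{1-\eta}\ge n_*$, then $\mathcal R_n\le C_\eta\,c\,\Phi_n$.*

*If A3 is dropped, all statements remain true, with the condition in (b) replaced by $n^{1-\eta}\ge(1-2c)^{-2L}$.*

**Theorem 2.** *Assume A1 and A2, with $L\ge2$, $0<c\le c_0$ and $\sigma\le1$. If $n\ge(L/c)^{10}$, the output of Algorithm 1 satisfies $E\|\hat h-h\|\le Cc$.*

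**Remark 2.** Fix $c$ and $\sigma$, and let $L$ grow. Polynomially many samples give an error of order $c$, and exponentially many more do not improve this order. Just beyond $n_*$ the error is of order $\min\{c,\sigma\sqrt c\}$. Thus it drops abruptly when $\sigma^2\ll c$, whereas the two regimes join without a jump when $\sigma^2\ge c$. The error tends to zero only if $\log n/L\to\infty$.

**Remark 3.** A restriction linking $c$ and $K$ is necessary. Let $y\sim N(0,4)$, and let $b_1,b_2$ be impulses with $Q_j=N(0,4/c)$. One model has $x=(y+b_1,y)$, $h=(0,1)$ and impulses only in the second input channel. Another has $x=(y,y+b_2)$, $h=(1,0)$ and impulses only in the first. Both satisfy A1–A3 with $K$ of order $1/c$, and their data have the same law.

### 4.1. Accuracy of the algorithm

We prove Theorem 2, which also gives the bound $\mathcal R_n\le C_\eta c$.

Every frequency used by Algorithm 1 has norm at most $2\tau$ and at most three non-zero coordinates. At such frequencies $\psi\le1+9c\le2$. By Hoeffding's inequality, with probability at least $1-1/n$ we have $|\hat\psi-\psi|\le C\sqrt{\log n/n}$ at all of them. We work on this event. Its complement contributes at most $2/n\le c$ to the expected error.

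The central difference of $U$ equals $\partial_k\partial_lU+O(\mu^2)$. The central difference of $\sum_j\Gamma_j$ vanishes for $k\ne l$, and depends only on $t_k$ for $k=l$. Therefore the off-diagonal entries of $\hat\Sigma$, and all entries of $\hat N_j$ except the $(j,j)$ entry, have error
$$O\big(\mu^2+\mu^{-2}\sqrt{\log n/n}+1/q\big)\le n^{-1/5}.$$
The last inequality holds because $n\ge c_0^{-10}$ is large. With $\nu_j=(N_j)_{jj}$, it follows that
$$\hat N_j+\nu_je_je_j^T=N_j+E_j,\qquad\|E_j\|\le\omega. \tag{9}$$

Suppose $\theta_j\ne0$. By Eqs. (8) and (9), the vector $\theta/\theta_j$ has ridge objective at most $2\omega^2/\theta_j^2$. The minimizer $a$ therefore satisfies
$$\|(\hat N_ja)_{-j}\|+\omega\|a\|\le2\omega/|\theta_j| .$$
Multiplying Eq. (9) by $\theta^T$ on the left and by $a$ on the right gives
$$\theta_j[\nu_j+(\hat N_ja)_j]=\theta^TE_ja-\theta_{-j}^T(\hat N_ja)_{-j}.$$
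Hence $|\nu_j+(\hat N_ja)_j|\le2\omega/\theta_j^2$. Eqs. (4), (6) and (8) now give $|F_j-\Sigma_{jj}|\le C(c+\omega/\theta_j^2)$.

For every $j$, Eqs. (6) and (7) give $|F_j^0-\Sigma_{jj}|\le C_1\sqrt c$. This defines $C_1$. The interval in Step 2 thus contains $\Sigma_{jj}$, and
$$|\hat\Sigma_{jj}-\Sigma_{jj}|\le C\min\{\sqrt c,\ c+\omega/\theta_j^2\}.$$
Put $E_\Sigma=\hat\Sigma-\Sigma$. The condition on $n$ implies $d\omega\le3c^2$. So $\|E_\Sigma\|\le C\sqrt c\le1/4$. Using $\min\{p,p'\}^2\le pp'$, we also get
$$\|E_\Sigma\theta\|^2\le C\big(c^2+d\sqrt c\,\omega+\omega^2\big)\le Cc^2 .$$

By Eq. (3), all eigenvalues of $\hat\Sigma$ except the smallest are at least $\sigma_i^2+3/4$, and $(\hat\Sigma-\sigma_i^2I)\theta=E_\Sigma\theta$. The component of $\theta$ orthogonal to $\hat\theta$ therefore has norm at most $Cc$. Since $\theta_0\ge1/\sqrt2$, we obtain $\|\hat h-h\|\le Cc$. ∎

### 4.2. Upper bound beyond the threshold

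The main step is a stability bound for two models whose characteristic functions nearly agree. Primes refer to the second model, and $\delta=\theta'-\theta$.

**Lemma 1.** *Consider two models satisfying A1 and A2. Let $\ell\ge1$, $0<\varepsilon\le c$, $A=\sqrt\ell/\sigma$ and $B=\sqrt\ell$. Let $f_j:\mathbb R\to[-3c,3c]$ satisfy $f_j(0)=0$. Suppose that whenever $\|t\|\le3A$ and $\min\{U(t),U'(t)\}\le10\ell$, both values are finite and*
$$\Big|U(t)-U'(t)-\sum_jf_j(t_j)\Big|\le\varepsilon. \tag{10}$$
*Then*
$$\|h-h'\|\le C\big(c\min\{1,\sigma\sqrt{d/\ell}\}+dA\varepsilon^{1/5}\big).$$
*If $160cd\le\ell$, then also $\|h-h'\|\le C(c\sigma d/\ell+dA\varepsilon^{1/5})$.*

*Proof.* **Step 1: low frequencies.** Put $D_j=\Sigma_{jj}-\Sigma'_{jj}$. Eqs. (7) and (10) give
$$f_j(\mu)=\tfrac12D_j\mu^2+O(\mu^4+\varepsilon)\qquad\text{for }|\mu|\le2\tau. \tag{11}$$
Take $\mu=\tau c^{1/4}$ in this formula. Also apply Eq. (10) at $\mu e_j+\mu e_k$, $\mu e_j$ and $\mu e_k$ with $\mu=\tau\varepsilon^{1/4}$. We obtain
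$$|D_j|\le C\sqrt c,\qquad|\Sigma_{jk}-\Sigma'_{jk}|\le C\sqrt\varepsilon\quad(j\ne k). \tag{12}$$

**Step 2: $f_j$ is nearly quadratic on a long interval.** Put $\zeta=\varepsilon^{1/5}$. Call $j$ *regular* if $\min\{|\theta_j|,|\theta'_j|\}\ge\zeta$. Call a vector $v$ *clear* if $\|v\|\le A$ and $U\le10\ell$ within distance $\tau$ of the segment $[0,v]$. We claim that if $j$ is regular, $v$ is clear and $|v_j|\ge\tau$, then
$$|D_j|\le C(c/v_j^2+A\zeta^2). \tag{13}$$

Let $N=\lceil3|v_j|/(\tau\zeta)\rceil$ and $\mu=v_j/N$, so that $\tau\zeta/6\le|\mu|\le\tau\zeta/3$. At the point $pv/N$, where $0\le p\le N$, apply successive differences to Eq. (10) with the three increments
$$(\mu/\theta_j)\theta,\qquad(\mu/\theta'_j)\theta',\qquad\mu e_j .$$
Each increment has norm at most $\tau/3$, so Eq. (10) holds at all eight points. By Eq. (5), the first difference removes $V$ and the second removes $V'$. The third removes every $f_k$ with $k\ne j$. The three together remove the quadratic terms.

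Each increment has $j$th coordinate $\mu$. Thus the sequence
$$a_p=f_j(p\mu)-\tfrac12D_j(p\mu)^2$$
has third differences of size at most $8\varepsilon$. Also $a_0=0$, and $a_1,a_2=O(\mu^4+\varepsilon)$ by Eq. (11). Summing three times gives $|a_N|\le C(N^2\mu^4+N^3\varepsilon)$. Since $|f_j(v_j)|\le3c$, division by $v_j^2$ proves Eq. (13).

**Step 3: two clear vectors.** The vector $\tau e_j$ is clear because $U\le1$ on the ball of radius $2\tau$. The vector $A\theta$ is also clear. Near its segment, $V\le1$ by Eq. (5), and $\sigma_i^2\|t\|^2/2\le2\ell$.

**Step 4: a third clear vector.** Suppose that
$$160cd\le\ell\qquad\text{and}\qquad\|\delta\|\ge\frac{160cd}{AB}. \tag{14}$$
We show that $B\delta/\|\delta\|$ is clear.

At $t=A\theta$ we have $U=\sigma_i^2A^2/2$ and $U'\ge\sigma_i'^2A^2/2$, while $|\sum_jf_j|+\varepsilon\le4cd$. Eq. (10) at this point and at $A\theta'$ gives $|\sigma_i^2-\sigma_i'^2|A^2\le8cd$. Consequently,
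$$|V(t)-V'(t)|\le40cd\quad\text{if }\|t\|\le3A\text{ and }\min\{V(t),V'(t)\}\le5\ell. \tag{15}$$
Let $\|t\|\le2A$, $V(t)\le2\ell$ and $|a|\le A$. Then
$$V'(t+a\theta')=V'(t)\le V(t)+40cd\le3\ell .$$
A second use of Eqs. (5) and (15) gives
$$V(t+a\delta)=V(t+a\theta')\le V(t)+80cd .$$

Every point within distance $\tau$ of the segment $[0,B\delta/\|\delta\|]$ can be reached from the ball $\|t\|\le\tau$ by at most $1+B/(A\|\delta\|)$ such moves, all within norm $2A$. By Eq. (14), the moves increase $V$ by at most $\ell$ in total. Induction on the moves gives $V\le2\ell$, and hence $U\le4\ell$, as required.

**Step 5: comparison of the eigenvectors.** Since $\|h\|,\|h'\|\le1$, we have $\theta^T\theta'\ge0$. Eq. (3), applied to both models, gives
$$\|\delta\|^2\le2\big(1-(\theta^T\theta')^2\big)\le\delta^T(\Sigma-\Sigma')(2\theta+\delta).$$
If $j$ is not regular, then $|\theta_j|\le\zeta+|\delta_j|$, and we bound $D_j$ by Eq. (12). If $j$ is regular, we use Eq. (13). The result is
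$$\|\delta\|^2\le Cc\sum_j\frac{|\delta_j\theta_j|}{\Omega_j^2}+C\sqrt c\,\|\delta\|^2+CdA\zeta\|\delta\|. \tag{16}$$
Here $\Omega_j=\max\{1,A|\theta_j|\}$. Under Eq. (14) we may instead take $\Omega_j=\max\{1,A|\theta_j|,B|\delta_j|/\|\delta\|\}$.

The sum in Eq. (16) is at most $\|\delta\|\min\{1,\sqrt d/A\}$. Under Eq. (14) it is also at most $d\|\delta\|/(AB)$. For small $c_0$, the term $C\sqrt c\|\delta\|^2$ can be absorbed on the left. If the second inequality in Eq. (14) fails, then $\|\delta\|\le160c\sigma d/\ell$ already. Finally, $\|h-h'\|\le C\|\delta\|$. ∎

*Proof of Theorem 1(b).* Let $\mathcal G=(n^{-1}\mathbb Z\cap[-n,n])^d$. With probability at least $1-1/n$, Hoeffding's inequality gives
$$\max_{\mathcal G}|\hat\varphi-\varphi|\le\varepsilon_n:=C\sqrt{d\log n/n}.$$
Choose a model in the class that minimizes $\max_{\mathcal G}|\hat\varphi-\varphi'|$ to within $\varepsilon_n$, and return its weight vector $h'$. The choice can be made measurably from a countable family. On the event above, $\max_{\mathcal G}|\varphi-\varphi'|\le3\varepsilon_n$.

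Write $[t_j]$ for the nearest grid value, and put $f_j(t_j)=\Gamma'_j([t_j])-\Gamma_j([t_j])$. The functions $e^{-U}$ and $e^{-U'}$ are Lipschitz. Hence Eqs. (4) and (6) give, for $\|t\|\le n$,
$$\big|e^{-U(t)}-e^{-U'(t)-\sum_jf_j(t_j)}\big|\le\varepsilon_*:=4\varepsilon_n\varrho^{-d},$$
together with the corresponding inequality with the models exchanged. No continuity estimate for $\Gamma_j$ is needed.

The condition $n^{1-\eta}\ge\varrho^{-2L}$ and the polynomial lower bound on $n$ imply $\varepsilon_*\le n^{-\eta/4}$. Therefore Eq. (10) holds with
$$\ell=\tfrac1{20}\log(1/\varepsilon_*),\qquad\varepsilon=2\sqrt{\varepsilon_*}.$$
We have $\eta\log n/80\le\ell\le\log n$. If the exponent $C_\eta$ is large enough, then $\ell\ge1$, $\varepsilon\le c$ and $3A\le n$. Also, both $dA\varepsilon^{1/5}$ and $1/n$ are at most $c\sigma/\log n\le c\Phi_n$.

If $\log n\le L$, the first bound of Lemma 1 proves the result. If $\log n>L$, then $\varrho^{-d}\le e^{3cd}\le n^{1/8}$, so $\varepsilon_*\le n^{-1/4}$. In this case $\ell\ge d/160\ge160cd$ for small $c_0$, independently of $\eta$, and the second bound applies. Assumption A3 entered only through the value of $\varrho$. ∎

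### 4.3. Lower bound for all large sample sizes

Write $H^2(P_0,P_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$, and write $\|\cdot\|_1$ for the total variation norm. We use Le Cam's two-point bound [17]: if two admissible models have $nH^2(P_0,P_1)\le1/4$, then
$$\mathcal R_n\ge\|h_0-h_1\|/8. \tag{17}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $\Lambda_\Xi$ be the low-pass kernel with Fourier transform $\chi(t/\Xi)$. Its $L^1$ norm does not depend on $\Xi$. Put $\lambda=-\log(1-c)$. The next two facts are proved in Appendix A.

**Lemma 2.** *For $\kappa,\Xi>0$, we have $\|N(0,\kappa)-N(0,\kappa)*\Lambda_\Xi\|_1\le Ce^{-\kappa\Xi^2/4}$.*

**Lemma 3.** *There is an absolute constant $\kappa_0\in(0,1/20]$ with the following property. Let $0<\gamma\le1/2$, $T\ge1$ and $0\le D\le\kappa_0\gamma c/T^2$. Then there are two laws for $b_j$, admissible under A2 and A3, whose characteristic functions satisfy*
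$$\bar\rho(t)=\rho(t)e^{-Dt^2/2}\qquad\text{for }|t|\le T.$$
*Each is the law of $\sqrt{\gamma m_j}\,g'_j+b'_j$, where $m_j$ is Poisson with mean $(1-\gamma)\lambda$, $g'_j$ is standard normal, and $m_j,g'_j,b'_j$ are independent.*

**The two models.** Let $k=\lfloor L/2\rfloor$. Choose disjoint blocks $I_0,I_1$ of $k$ input channels, and let $p_0,p_1$ be their indicator vectors divided by $\sqrt k$.

Let $\xi_j$ be independent, symmetric and identically distributed, with $E\xi_j^4\le(0.04)^4$ and with characteristic function supported in $[-T_0,T_0]$, where $T_0\ge1$ is absolute. A density proportional to $(\sin(C\xi)/\xi)^6$, with $C$ large, has these properties. On each block, let $W_j$ be $\xi_j$ minus the block average of the $\xi$'s. On a leftover channel put $W_j=0$. The characteristic function of $W$ vanishes at $t_x\in\mathbb R^L$ unless
$$|t_j|\le T_0+|t_x^Tp_\alpha|/\sqrt k\qquad\text{for all }j\in I_\alpha,\ \alpha=0,1. \tag{18}$$

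The parameters $a\in(0,1/2]$, $\gamma$ and $\Xi\ge1$ will be chosen later. Set
$$\Xi_0=3\sqrt{\log n},\qquad T=T_0+\frac{4(\Xi_0+a\Xi)}{\sqrt k},\qquad D=\frac{\kappa_0\gamma c}{T^2}. \tag{19}$$
Model $\alpha\in\{0,1\}$ has $\sigma_i=\sigma$ and the following components.

- The input is $x=G+W$. The vector $G$ is independent of $W$ and has independent centered Gaussian coordinates, of variance $1+D$ on $I_\alpha$ and $1$ elsewhere.
- The weight vector is $h_\alpha=a\,[\,p_\alpha/(1+D)+p_{1-\alpha}]$.
- The input impulses have characteristic function $\bar\rho$ on $I_{1-\alpha}$ and $\rho$ elsewhere.
- The law $Q_0$ has characteristic function $(1-M|t|)_+$, where $M=n^{\eta/4}$.

For a unit vector $v$, the $L^4$ norm of $v^Tx$ is at most $3^{1/4}(\sqrt{1+D}+0.04)\le4^{1/4}$. So both models satisfy A1–A3. Also $h_\alpha^TW=0$, and
$$\|h_0-h_1\|\ge aD. \tag{20}$$

The variance of $h_\alpha^TG$ is the same in both models. So is its covariance with $G$, which equals $a(p_0+p_1)$. By Lemma 3, the impulses compensate for the unequal input variances at frequencies up to $T$. Thus
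$$\varphi_0(t)=\varphi_1(t)\quad\text{whenever }|t_j|\le T\text{ for all }j\in I_0\cup I_1. \tag{21}$$
Let $P_\alpha$ be the law of $z$ in model $\alpha$. Let $\Lambda^y$ denote $\Lambda_\Xi$ acting on the output coordinate.

**Lemma 4.** $\|(P_0-P_1)*\Lambda^y\|_1\le Cn^{-2}$.

*Proof.* Put $\Xi_1=2\Xi_0+2a\Xi$. Let $\Lambda^\alpha$ be the kernel $\Lambda_{\Xi_1}$ acting along $(0,p_\alpha)$. Eqs. (18), (19) and (21) show that the Fourier transform of $(P_0-P_1)*\Lambda^0*\Lambda^1$ vanishes. It therefore suffices to prove, for either model $P$ and either $\alpha$, that
$$\|P*\Lambda^y-P*\Lambda^y*\Lambda^\alpha\|_1\le Cn^{-2}. \tag{22}$$

The covariance of $G$ dominates $I$. Hence $P$ has a standard normal convolution factor along the vector $(h^Tp_\alpha,p_\alpha)$. Replace this factor by its convolution with $\Lambda_{\Xi_0}$. By Lemma 2, this changes $P$ by at most $Cn^{-2}$.

The modified measure has its spectrum in $|t_0h^Tp_\alpha+t_x^Tp_\alpha|\le2\Xi_0$. After convolution with $\Lambda^y$, its spectrum also lies in $|t_0|\le2\Xi$, and therefore in $|t_x^Tp_\alpha|\le\Xi_1$. On that set the Fourier transform of $\Lambda^\alpha$ equals one. This proves Eq. (22). ∎

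*Proof that $\mathcal R_n\ge c\Phi_n/C$.* Put $\nu=L/\log n$, and choose
$$\gamma=\tfrac12,\qquad\Xi=\Xi_0/\sigma,\qquad a=\tfrac12\min\{1,\ \sigma\max(1,\sqrt\nu)\}.$$
The output contains independent $N(0,\sigma^2)$ noise, so Lemma 2 gives $\|P_\alpha-P_\alpha*\Lambda^y\|_1\le Cn^{-2}$. With Lemma 4 we get
$$H^2(P_0,P_1)\le\|P_0-P_1\|_1\le Cn^{-2}.$$
Eq. (19) gives $T^2\le C\max\{1,1/\nu\}$. Hence $aD\ge c\Phi_n/C$, and Eqs. (17) and (20) finish the proof. ∎

**Remark 4.** Part (b) remains sharp if all input channels share one impulse law. The same is true of part (a) when $\sigma^2\ge c$. To see this, use a single block of size $L$, with unit vector $p$.

In model 0 take $\operatorname{Var}G_j=1+D$, $h=ap/(1+D)$, $\sigma_i^2=\sigma^2$ and the law $\rho$. In model 1 take $\operatorname{Var}G_j=1$, $h=ap$ and $\sigma_i^2=\sigma^2-D'$, where $D'=a^2D/(1+D)$. Give model 1 the law $\bar\rho$ for the variance $D+D'$. Then Eq. (21) holds again.

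In the preceding proof, double $\Xi$, replace $a$ by $\min\{a,\sigma/\sqrt c\}$ and halve $D$. This ensures $D'\le\sigma^2/2$ and gives the lower bound $c\min\{\Phi_n,\sigma/\sqrt c\}/C$, which has the required order in both cases.

### 4.4. The error floor and its threshold

We now prove Theorem 1(a). Impulses in the input make the output less predictable from $\tilde x$, and so conceal its high frequencies. Only samples with almost no impulses retain those frequencies. Such samples have probability about $(1-c)^L$ and can hardly be told apart from the others. This probability therefore enters $H^2$ squared.

Use the models of Section 4.3 with
$$a=\tfrac12,\qquad\Xi^2=32k\gamma^{-1}\log(1/\gamma),$$
where $\gamma$ depends only on $\eta$ and is fixed below. Since $\log n\le2\lambda L\le L$, Eq. (19) gives $T\le C_\eta$. Thus $\|h_0-h_1\|\ge c/C_\eta$. It remains to bound $H^2$.

**High frequencies of the output.** Fix either model. Let $y^\circ=h^TG+\sigma g_0$ be the output without its impulse. It is centered Gaussian with variance at most 2. Let $p^\circ(y\mid\tilde x)$ be its conditional density, and put
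$$p^\sharp=p^\circ-p^\circ*\Lambda_\Xi,$$
where the convolution is in $y$. The spectrum of $Q_0$ lies in $[-1,1]$. Hence $P-P*\Lambda^y$ has density $(1-c)p(\tilde x)p^\sharp(y\mid\tilde x)$.

Use the representation in Lemma 3 to write
$$\tilde x_j=X_j+W_j+b'_j,\qquad X_j=G_j+\sigma g_j+\sqrt{\gamma m_j}\,g'_j .$$
Let $m$ be the number of indices $j\in I_0\cup I_1$ with $m_j\ge1$. Condition on $X$, $W$, $b'$ and all the $m_j$. The $G_j$ are then independent Gaussians, with variance at least $\gamma/2$ when $m_j\ge1$. On the blocks, the squared weights are at least $1/(8k)$. So $y^\circ$ is conditionally Gaussian with variance at least $\sigma^2+\gamma m/(16k)$. By the choice of $\Xi$,
$$\big|E[e^{\mathrm ity^\circ}\mid\tilde x]\big|\le e^{-\sigma^2t^2/2}\,E[\gamma^m\mid\tilde x]\qquad\text{for }|t|\ge\Xi .$$
Plancherel's identity gives
$$\int p^\sharp(y\mid\tilde x)^2\,dy\le\sigma^{-1}E[\gamma^m\mid\tilde x]^2. \tag{23}$$

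**The squared probability.** The pair $(W,b')$ is independent of $X$ and the $m_j$. By Jensen's inequality and independence of the channels,
$$E\big(E[\gamma^m\mid\tilde x]^2\big)\le\prod_{j\in I_0\cup I_1}E\big(Z_j^2\big),\qquad Z_j=E\big[\gamma^{\mathbf 1\{m_j\ge1\}}\mid X_j\big].$$
We have $EZ_j\le e^{-\lambda}+2\gamma\lambda$.

To bound the variance, let $\pi=P(m_j\ge1)$. Let $q_0$ and $q_1$ be the densities of $X_j$ given $m_j=0$ and $m_j\ge1$, respectively. For $\kappa\ge1$, differentiation in the variance shows that $\|N(0,\kappa+r)-N(0,\kappa)\|_1\le r$. Therefore
$$\operatorname{Var}Z_j\le E\big|P(m_j\ge1\mid X_j)-\pi\big|=\pi(1-\pi)\|q_1-q_0\|_1\le\gamma Em_j\le\gamma\lambda .$$
It follows that $EZ_j^2\le e^{-2\lambda(1-C\gamma)}$.

Choose $\gamma\le1/2$ so that $(1-C\gamma)(1+\eta)\ge1+3\eta/4$. Since $2k\ge L-1$ and $n_*=e^{2\lambda L}\ge n^{1+\eta}$,
$$E\big(E[\gamma^m\mid\tilde x]^2\big)\le Cn^{-1-3\eta/4}. \tag{24}$$

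**Passing to the Hellinger distance.** Define
$$\mathcal A=\{(y,\tilde x):\ |y|\le M,\ P(|y^\circ|>M\mid\tilde x)\le\tfrac12\}.$$
The law $Q_0$ has density $(2\pi M)^{-1}[\sin(y/2M)/(y/2M)]^2$, which is at least $1/(9M)$ on $[-2M,2M]$. Thus the conditional density of the observed output is at least $c/(18M)$ on $\mathcal A$.

Put $F=(1-c)p(\tilde x)p^\sharp\mathbf 1_{\mathcal A}$. The lower bound on $n$ allows us to assume $1/(c\sigma)\le n^{\eta/4}$. Eqs. (23) and (24) then give
$$\int\frac{F^2}{p(y,\tilde x)}\le\frac{CM}{c\sigma}\,n^{-1-3\eta/4}\le Cn^{-1-\eta/4}. \tag{25}$$
Outside $\mathcal A$, Markov's inequality and the bound $\int|p^\sharp|\,dy\le C$ give
$$\int_{\mathcal A^c}p(\tilde x)|p^\sharp|\le C\,P(|y^\circ|>M/2)+\int_{|y|>M/2}|\Lambda_\Xi|\le C_\eta n^{-2}.$$
Here we used that $\Lambda_1$ is a Schwartz function, $\Xi\ge1$ and $M=n^{\eta/4}$.

Let $F^{(0)},F^{(1)}$ be the functions $F$ for the two models, and let $p^{(0)},p^{(1)}$ be their joint densities. Together with Lemma 4, the last estimate shows that
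$$p^{(0)}-p^{(1)}=F^{(0)}-F^{(1)}+r,\qquad\|r\|_1\le C_\eta n^{-2}.$$
The integrand of $H^2$ is at most $(p^{(0)}-p^{(1)})^2/(p^{(0)}+p^{(1)})$. Where $|p^{(0)}-p^{(1)}|\le2|r|$, this is at most $2|r|$. Elsewhere $|p^{(0)}-p^{(1)}|\le2|F^{(0)}-F^{(1)}|$, and it is at most $8\sum_\alpha(F^{(\alpha)})^2/p^{(\alpha)}$. By Eq. (25),
$$H^2(P_0,P_1)\le C_\eta n^{-1-\eta/4}\le\frac1{4n}$$
when the exponent in the lower bound on $n$ is large enough. Eq. (17) proves part (a). Dropping A3 enlarges the class and so preserves both lower bounds. This completes the proof of Theorem 1. ∎

## 5. Comparison with maximum total correntropy

MTC suppresses a whole sample when its residual is large. A candidate filter can avoid this loss by setting taps to zero, because impulses in those channels then never reach the residual. The next result quantifies this form of outlier propagation [6]. It concerns the exact utility, so the effect is not caused by gradient noise or a poor initialization.

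**Proposition 1.** *Let $0<c<1$, $0<\sigma\le1$ and $0<a\le1$, with*
$$a^2<\sigma^2\big[(1-c)^{-L}-1\big].$$
*Take $x\sim N(0,I)$, $h=aL^{-1/2}(1,\dots,1)^T$ and $\sigma_i=\sigma$. Let the input impulses have law $N(0,\sigma_B^2)$, and let the output have no impulses. If $\sigma_B$ is large enough, then for every kernel width,*
$$J_{mtc}(w)<J_{mtc}(0)\qquad\text{whenever }\|w-h\|\le a/2 .$$

*Proof.* Given the set $S$ of channels with an impulse, the normalized residual in Eq. (2) is centered Gaussian with variance $\sigma^2+Y_w$, where
$$Y_w=\frac{\|w-h\|^2+\sigma_B^2\sum_{j\in S}w_j^2}{1+\|w\|^2}.$$
Put $q=(\sigma_{mtc}^2+\sigma^2)^{-1}\le\sigma^{-2}$ and $f(r)=1-(1+r)^{-1/2}$. Then
$$J_{mtc}(w)=\sigma_{mtc}\sqrt q\,[1-Ef(qY_w)],\qquad Y_0=a^2 .$$

If $\|w-h\|\le a/2$, then $\|w\|\le3/2$, and at least $L/2$ taps satisfy $|w_j|\ge a/(4\sqrt L)$. Hence $Y_w\ge\Theta:=\sigma_B^2a^2/(52L)$ with probability at least $\pi=1-(1-c)^{L/2}$. It suffices to show that $\pi f(q\Theta)>f(qa^2)$ for all $q\in(0,\sigma^{-2}]$.

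The function
$$\frac{rf'(r)}{f(r)}=\frac{1+\sqrt{1+r}}{2(1+r)}$$
is decreasing. So for $\Theta>a^2$, the ratio $f(q\Theta)/f(qa^2)$ decreases in $q$, and only $q=\sigma^{-2}$ needs checking. The hypothesis on $a$ says exactly that $f(a^2/\sigma^2)<\pi$. Since $f(\Theta/\sigma^2)\to1$ as $\sigma_B\to\infty$, the claim follows. ∎

When $(1-c)^{-L}>1+\sigma^{-2}$, we can take $a=1$. Every maximizer of the MTC utility then lies at distance more than $1/2$ from $h$. For $c=0.05$ and $\sigma^2=0.04$, values that appear in the experiments of [1], this occurs for all $L\ge64$. For each fixed $c\le c_0$ and $\sigma$, it occurs for all sufficiently long filters, while Algorithm 1 keeps an error of at most $Cc$ on the same models.

## 6. Conclusion

For independent samples, inputs with bounded fourth moments and a small impulse probability, we have determined the minimax error of EIV identification above a polynomial sample size. The error has a floor of order $c$ that does not depend on the filter length, and a polynomial-time algorithm reaches it. Under A3 the floor persists up to $(1-c)^{-2L}$ samples, with a sharp exponent, and the later improvement is logarithmic. No choice of kernel width gives MTC a comparable guarantee.

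The results have limits. They are worst-case statements, and the inputs used in the lower bounds are not Gaussian, so a known input distribution may allow smaller errors. Tapped delay lines, whose regressors overlap in time, are not covered. Algorithm 1 costs far more than the $O(L)$ operations per sample of MTC, and we have neither optimized its exponents nor tested it numerically. The estimator of Section 4.2 is not claimed to be computationally efficient. It would be useful to know whether the floor can be reached with linear cost per sample.

## Appendix A. Derivation of the Fourier estimates

*Proof of Lemma 2.* By scaling, take $\kappa=1$. For $\Xi\le1$ the bound follows from $\|\Lambda_\Xi\|_1\le C$. For $\Xi>1$, the function to be bounded has Fourier transform
$$\hat f(t)=[1-\chi(t/\Xi)]e^{-t^2/2}.$$
The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|f\|_1^2\le C\int\big(|\hat f|^2+|\hat f'|^2\big)\le C\int_{|t|\ge\Xi}(1+t^2)e^{-t^2}\,dt\le Ce^{-\Xi^2/2}.\qquad∎$$

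*Proof of Lemma 3.* Let $q$ be the Cauchy density with $\hat q(t)=e^{-|t|/T}$. Let $f$ be the real even function with
$$\hat f(t)=-\tfrac12(t/T)^2\chi(t/T).$$
For $T=1$, the function $f$ is a Schwartz function and $\hat f$ has compact support. By scaling, there is an absolute constant $C_0\ge20$ such that $|f|\le C_0q$ and $|\hat f|\le C_0\hat q$ for every $T$. Also $\int f=0$.

Set $\kappa_0=1/C_0$ and define
$$\Pi=(1-\gamma)\lambda\,N(0,\gamma)+\gamma\lambda\,q,\qquad\bar\Pi=\Pi+DT^2f .$$
Since $DT^2\le\gamma\lambda/C_0$, both are non-negative measures of mass $\lambda$ with non-negative Fourier transforms. Take the compound Poisson laws with these jump measures:
$$\rho=e^{\hat\Pi-\lambda},\qquad\bar\rho=e^{\hat{\bar\Pi}-\lambda}.$$
Each has no jump with probability $e^{-\lambda}=1-c$. Given at least one jump, the first has characteristic function $(1-c)(e^{\hat\Pi}-1)/c\ge0$, and likewise for the second. So both are admissible.

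On $[-T,T]$ we have $\bar\rho/\rho=e^{DT^2\hat f}=e^{-Dt^2/2}$. The remaining part of each jump measure, $\gamma\lambda q$ or $\gamma\lambda q+DT^2f$, is non-negative. Separating the Gaussian jumps from the others therefore gives the stated representation. ∎
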